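# Synthetic Controls on Truncated Gaussian Panels without Separation: Attaining the Oracle Risk for Subgroup Effects in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unit-level outcomes such as payments are often zero, and the zeros carry noisy information about latent types on which treatment may be selected. We study synthetic controls for such panels when a unit's record need not reveal its type. We assume independent Gaussian noise of known variance, and latent means that are either bounded or structural zeros. We also assume that each latent trajectory has probability at least $e^{-H}$ within distance $\sqrt H$. This allows polynomially many zero-payment groups with no separation. For a treated subgroup of size $n$, we construct signed weights whose worst-case risk is within $\varepsilon$ of the best unit-by-unit imputation available to an oracle who knows the law of the types. With $T$ pre-treatment periods, the number of donors and the running time are polynomial in $n$, $T$, $e^H$ and $1/\varepsilon$, with a large exponent. The main step learns the joint law of two records of the same unit, although only one truncated record per unit is observed. If the pre-treatment amounts are discarded, or the noise is Laplace, the same guarantee would solve the open problem of learning logarithmic-size juntas in polynomial time.

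**Keywords:** average treatment effect; computational complexity; latent structure; penalized estimation; truncation

## 1 Introduction

Synthetic control (SC) methods were designed for aggregate units such as states (Abadie and Gardeazabal, 2003; Abadie et al., 2010). They are increasingly applied to individuals, whose records are noisier and often contain zeros. Karmakar, Mukherjee and Kar (2023), henceforth KMK, study payments from opioid manufacturers to physicians. They model a payment as the positive part of a factor term, a group-specific dampening term and noise. Their penalty discourages donors whose zeros occur at different times from those of the treated physician.

KMK want both individual effects and average effects over subgroups. These goals conflict. A good individual prediction shrinks toward the donor population, and the resulting bias does not average out over a subgroup selected on its latent type. KMK address this by partial pooling (Ben-Michael et al., 2022). Their theory covers a single unit and gives an error bound of order $\sqrt{\log T}$. It assumes a fixed number of groups, and signals strong enough that the zeros reveal each unit's group. They close by asking for methods that handle more complex latent structures.

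### 1.1 Subgroup effects when the zeros do not reveal the groups

We ask whether an efficiently computable SC can resolve this conflict as well as someone who knows the latent population, when groups are numerous and overlap. Our contributions are as follows. The first three hold under the assumptions of Section 2.1: known Gaussian noise, bounded means or structural zeros, and a local mass condition with parameter $H$.

1. For every subgroup size $n$, we attain the oracle's optimal worst-case risk among unit-by-unit imputation rules, up to an additive $\varepsilon$ (Theorem 1). Donors and time are polynomial in $n,T,e^H$ and $1/\varepsilon$. No separation, rank or convex hull condition is used.

2. Under selection on latent types with overlap, this gives root-$n$ estimation of subgroup effects whenever the oracle has an unbiased rule of finite variance. For a fixed model, it gives consistency whenever the pre-treatment latent means determine the post-treatment mean (Corollary 1).

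3. We learn the joint law of two independent records of one unit from single truncated records (Theorem 2). Untruncated Gaussian data can be split into two noisier independent copies by adding and subtracting noise. Truncation rules out every such splitting of an observation (Lemma 2).

4. We show why the positive amounts matter. With zero patterns alone, or with Laplace noise, even the case $n=1$ is as hard as learning juntas (Theorem 3).

Related SC work penalizes pairwise discrepancies (Abadie and L'Hour, 2021) or constructs unbiased bridge functions in linear factor models (Imbens et al., 2021). Sood and Shah (2026) relate counterfactual estimation to mixture learning. The operator that describes our oracle is the posterior predictive operator used for bias correction by Dhaene and Weidner (2023); see also Beyhum et al. (2026). Here it depends on an unknown high-dimensional law and must be learned.

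The closest algorithms concern untruncated Gaussian mixtures. Liu and Li (2022) run in polynomial time under separation. Diakonikolas and Kane (2025) estimate the density in polynomial time when all $L$ means lie in one ball of radius $O(\sqrt{\log L})$. Gatmiry et al. (2024) use a local mass condition like ours and need quasi-polynomial time. He and Cheng (2026) obtain sharp rates for a fixed number of components. For censored data, Tai and Aragam (2023) treat univariate mixtures.

We borrow three ideas. Compressing a moment tensor one factor at a time comes from Liu and Li (2022) and Diakonikolas and Kane (2025), and is a tensor-train construction (Oseledets, 2011). Using one stage to generate warm starts for the next appears in Gatmiry et al. (2024). Combining localization with extrapolation from damped statistics is familiar in population recovery (Moitra and Saks, 2013; De et al., 2016). Our new devices are a measure of overdispersion that stands in for the missing second record, and a fold-by-fold construction that makes local inversions valid for the whole population.

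### 1.2 Organization of the paper

Section 2 gives the model, the estimator and its risk properties. Section 3 discusses the limitations. The paper is theoretical, and the proofs are in the supplement.

## 2 Methodology

### 2.1 Set-up and notations

There are $T$ pre-treatment periods and a post-treatment period $\star$. Unit $i$ has a latent *type* $\theta_i=(\theta_{i1},\dots,\theta_{iT},\theta_{i\star})$ and untreated outcomes
$$y_{it}=\max(\theta_{it}+\epsilon_{it},0).$$
Its *record* is $y_i=(y_{i1},\dots,y_{iT})$. Following KMK we call this truncation, although the zeros are observed. Donor types are independent draws from an unknown law $G$.

Let $\|\theta-\theta'\|$ be the Euclidean distance over the pre-treatment periods. Two entries equal to $-\infty$ are at distance zero, and $-\infty$ is infinitely far from every real number.

**A1.** The $\epsilon_{it}$ are independent $N(0,1)$ variables, independent of the types. Each $\theta_{it}$ lies in $\mathcal X=[-M,M]\cup\{-\infty\}$, for a known constant $M\ge1$.

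**A2.** For a known $H\ge1$, every $\theta$ in a set $\Theta$ of $G$-probability one satisfies
$$G\{\theta':\|\theta'-\theta\|^2\le H\}\ge e^{-H}.$$

**A3.** The types in the treated subgroup $\mathcal A$, of size $n$, are independent of the donors. Their joint law is arbitrary, except that each marginal is at most $\Lambda G$.

In KMK's model, $\theta_{it}=\sum_{k\le K}\phi_{ki}\mu_{kt}+\delta_{it}$, where the dampening sequence $(\delta_{it})_t$ takes one of $L$ values. Suppose $|\mu_{kt}|\le\bar\mu$ with $\bar\mu\ge1$, and the pair (group, loadings) has density at least $w$ on its range $\{1,\dots,L\}\times[0,1]^K$. Then A2 holds with
$$H=1+\log(1/w)+K\log(K\bar\mu\sqrt T).$$
For fixed $K$ and $\bar\mu$, therefore, $e^H$ is polynomial in $T$ and $1/w$.

Write $P_x$ for the law of one outcome with latent mean $x$. Let $p_\theta$ be the density of a record, and $p=\int p_\theta\,dG$. Densities are taken with respect to products of Lebesgue measure plus an atom at zero. Put $m(\theta)=E_\theta y_\star$ and $Z=Te^H$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

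Positive constants $c,C$ depend only on $M$. Running time counts operations on real numbers, with explicit Gaussian integrals in at most two variables and symmetric eigendecompositions treated as exact.

An *imputation rule* is a function $h\in L^2(p)$. With observed treated outcomes $\check y_{b\star}$, it estimates
$$\mathrm{ATT}_{\mathcal A}=\frac1n\sum_{b\in\mathcal A}(\check y_{b\star}-y_{b\star})\quad\text{by}\quad\widehat{\mathrm{ATT}}_{\mathcal A}=\frac1n\sum_{b\in\mathcal A}\{\check y_{b\star}-h(y_b)\}.$$
Define
$$R_n(h)=\int\Big[\{E_\theta h-m(\theta)\}^2+\frac1n\mathrm{Var}_\theta\,h\Big]dG,\qquad R_n^*=\min_hR_n(h).$$

**Lemma 1.** *Let $s^2=\int\mathrm{Var}_\theta(y_\star)\,dG$. Under A1 and A3, $s^2\le1$ and*
$$E(\widehat{\mathrm{ATT}}_{\mathcal A}-\mathrm{ATT}_{\mathcal A})^2\le\Lambda\{R_n(h)+s^2/n\}.$$
*Equality holds for $\Lambda=1$ when all members of $\mathcal A$ share one type drawn from $G$.*

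Thus $R_n^*+s^2/n$ is the exact minimax risk of imputation rules over subgroups with $\Lambda=1$, for an oracle who knows $G$. The quantity $R_1^*$ is the Bayes risk for an individual's untreated mean.

### 2.2 Proposed penalized synthetic control method

The method has an accuracy parameter $\eta$. Its three steps use disjoint sets of donors.

*Step 1.* Learn the functions $F_1,F_2$ of Theorem 2 below. When averaged over donors, $F_q(y_c,\cdot)$ estimates the density of $q$ records that share a type.

*Step 2.* From a set $\mathcal C_1$ of $N$ donors, form
$$\hat p_q=\frac1N\sum_{c\in\mathcal C_1}F_q(y_c,\cdot),\qquad w^{\rm sep}_{bc}=\frac{F_1(y_c,y_b)}{N\hat p_1(y_b)}.$$
Let $\hat\kappa(y,y')$ be $\hat p_2(y,y')/\{\hat p_1(y)\hat p_1(y')\}$, clipped to $[0,\eta^{-1/16}]$. Ratios with zero denominator are set to zero.

*Step 3.* Take a set $\mathcal C_2$ of $N$ further donors. Form the matrix with off-diagonal entries $\hat\kappa(y_c,y_{c'})/N$ and zero diagonal. Let $\Sigma$ be its Frobenius projection onto the symmetric positive semidefinite matrices. With $\sigma_b=(\hat\kappa(y_b,y_c)/N)_{c\in\mathcal C_2}$, solve
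$$w_b^{\rm pool}=\arg\min_w\big\{(n-1)(w'\Sigma w-2w'\sigma_b)+\|w\|^2\big\}.\tag{1}$$

The imputation is
$$\hat h(y_b)=n\sum_{c\in\mathcal C_1}w^{\rm sep}_{bc}\,y_{c\star}-n\sum_{c\in\mathcal C_2}w^{\rm pool}_{bc}\,y_{c\star},\tag{2}$$
clipped to $[-\bar h,\bar h]$ with $\bar h=n^2(M+1)e^{4H}$.

The weights use only pre-treatment data. They may be negative and need not sum to one. Up to scale and an additive constant, the first term in (1) estimates the imbalance between the posterior law of the treated unit's type and the weighted posterior laws of the donors' types. The subgroup size determines the penalty.

### 2.3 Risk properties and the role of the positive amounts

**Theorem 1.** *Assume A1 and A2. For every $n\ge1$ and $\varepsilon\in(0,1/2)$, there are choices of $\eta$ and $N$, depending only on $(M,H,T,n,\varepsilon)$, for which (2) uses at most $(nTe^H/\varepsilon)^C$ donors and operations and satisfies*
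$$E\,R_n(\hat h)\le R_n^*+\varepsilon.$$

Conditional on the donors, ordinary SC, matching and KMK's estimator without pooling are all imputation rules. None of them can therefore improve on (2) by more than $\varepsilon$ in $R_n$, with any number of donors.

**Corollary 1.** *Assume A1–A3 and use (2) with $\varepsilon=n^{-2}$, $n\ge2$.*

*(a) If some rule has $E_\theta h=m(\theta)$ almost surely and $\int\mathrm{Var}_\theta h\,dG=v$, the mean squared error for $\mathrm{ATT}_{\mathcal A}$ is at most $\Lambda(v+s^2+1/n)/n$.*

*(b) Fix $T$, $G$ and $\Lambda$. If $m(\theta)$ is almost surely a function of $(\theta_1,\dots,\theta_T)$, the mean squared error tends to zero as $n\to\infty$. If in addition $G$ has finite support, (a) applies.*

The condition in (b) plays the role of KMK's assumption that pre-treatment dampening determines post-treatment dampening.

Theorem 1 rests on the following result.

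**Theorem 2.** *Assume A1 and A2, and let $q\in\{1,2\}$ and $\eta\in(0,1/2)$. From $(Z/\eta)^C$ records, in as many operations, one can construct*
$$F_q(y,\tilde y)=\sum_{l=1}^Iu_l(y)v_l(\tilde y),$$
*where $I$, $\|u_l\|_\infty$, $\|v_l\|_1$ and the evaluation time are at most $(Z/\eta)^C$. With probability at least $1-\eta$, simultaneously for all measurable $f$ with $|f|\le1$,*
$$\Big\|\int f(\theta)\big\{E_\theta F_q(y,\cdot)-p_\theta^{\otimes q}\big\}\,dG\Big\|_1\le\eta.\tag{3}$$

Taking $f=1$ gives polynomial-time density estimation for these truncated mixtures. With $q=2$ it gives the law of a replicated experiment that was never run. The functions $F_q$ are signed, and randomizing an observation cannot do the same job.

**Lemma 2.** *Let $(X_1,X_2)$ be generated from $y\sim P_x$ by a randomization that does not depend on $x$. If $X_1$ and $X_2$ are independent for every $x\in[-M,M]$, then the law of one of them does not depend on $x$.*

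Our substitute for a second record is the statistic
$$\frac{1\{y=0\}}{\varphi(r)}+\frac{1\{y>1\}}{\varphi(r-1)}.\tag{4}$$
As a function of the latent mean $x$, its expectation has a strict quadratic minimum at $x=r$. It therefore distinguishes a period in which all units have mean $r$ from one in which units are spread around $r$. This requires the positive amounts, and it depends on the shape of the noise.

A *$k$-junta* is a function $\{\pm1\}^T\to\{\pm1\}$ that depends on $k$ unknown coordinates. Learning it from uniform random examples in time polynomial in $T$ and $2^k$ is a long-standing open problem (Mossel et al., 2004).

**Theorem 3.** *Consider either of two changes to the model:*

*(i) only the indicators $1\{y_t>0\}$ are observed before treatment;*

*(ii) the noise is standard Laplace.*

*In either case, an algorithm with the guarantee of Theorem 1 for $M=n=1$, relative to the oracle of the changed model, would learn $k$-juntas in time polynomial in $T$ and $2^k$.*

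*In the original model, any method with excess risk below a small absolute constant needs $e^{\Omega(H)}$ donors in the worst case, even when $T=O(H^2)$.*

## 3 Discussion

Zero patterns and positive amounts have different roles in the construction. The zero patterns assign donors to rough neighborhoods, much as KMK's penalty does. The amounts make it computationally possible to resolve the structure inside a neighborhood.

The results have four limitations. First, the exponent $C$ is large and grows with $M$, so the method is not a practical recommendation for a few hundred physicians. Second, A1 requires a known noise variance and excludes finite means that grow with $T$. It thus complements KMK's strong-signal regime and does not contain it. Third, A2 charges for the rarest latent neighborhood. Fourth, optimality is among rules that impute each treated unit from its own record. We make no claim about procedures that use the treated records jointly.

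## References

Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA* 105, 493–505.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. *American Economic Review* 93, 113–132.

Abadie, A. and J. L'Hour (2021). A penalized synthetic control estimator for disaggregated data. *JASA* 116, 1817–1834.

Ben-Michael, E., A. Feller and J. Rothstein (2022). Synthetic controls with staggered adoption. *JRSS B* 84, 351–381.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

De, A., M. Saks and S. Tang (2016). Noisy population recovery in polynomial time. *FOCS*.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. *SERIEs* 14.

Diakonikolas, I. and D. Kane (2025). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

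Feldman, J., R. O'Donnell and R. Servedio (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing* 37, 1536–1564.

Gatmiry, K., J. Kelner and H. Lee (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

He, H. and G. Cheng (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.

Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Karmakar, B., G. Mukherjee and W. Kar (2023). Using penalized synthetic controls on truncated data: A case study on effect of marijuana legalization on direct payments to physicians by opioid manufacturers. Manuscript.

Liu, A. and J. Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

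Mossel, E., R. O'Donnell and R. Servedio (2004). Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences* 69, 421–434.

Oseledets, I. (2011). Tensor-train decomposition. *SIAM Journal on Scientific Computing* 33, 2295–2317.

Sood, M. and D. Shah (2026). Causal inference with unobserved confounding: A mixture learning perspective. arXiv:2609.23219.

Tai, W. M. and B. Aragam (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

---

# Supplement: Proofs

## S1 Two auxiliary lemmas

**Lemma S1.** *Let $\Xi_\theta$ be the law of a collection of independent outcomes of type $\theta$, with at most two from each pre-treatment period, and let $\Xi=\int\Xi_\theta\,dG$. For $\theta\in\Theta$,*
$$\int(d\Xi_\theta/d\Xi)^4\,d\Xi\le e^{15H}.$$
*In particular, $\|d\Xi_\theta/d\Xi\|_{L^2(\Xi)}\le e^{4H}$ and $\mathrm{KL}(\Xi_\theta\|\Xi)\le5H$.*

*Proof.* By A2, $\Xi$ dominates $e^{-H}$ times a mixture of laws $\Xi_{\theta'}$ with $\|\theta'-\theta\|^2\le H$. Since $u\mapsto u^{-3}$ is convex, the integral is at most $e^{3H}\sup_{\theta'}\int(d\Xi_\theta/d\Xi_{\theta'})^4d\Xi_{\theta'}$. By data processing, the last integral is at most its untruncated Gaussian value, which is at most $e^{6\cdot2H}$. The other claims follow from Jensen's inequality. ∎

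**Notations.** Fix $q$ and let $Q_x=P_x^{\otimes q}$, so that $Q_{-\infty}$ is the point mass at the origin. For finite $r$, put $\lambda_r=Q_r$. Let $\lambda_{-\infty}$ have mass one at the origin and agree with $Q_0$ elsewhere.

Let $\mathcal H_r$ be the Hilbert space of signed measures with density in $L^2(\lambda_r)$. Then $Q_r$ is a unit vector. For finite $r$, $\langle\nu,Q_r\rangle$ is the total mass of $\nu$. We write $\|\cdot\|$ for Hilbert norms, including the Frobenius norm, and $\|\cdot\|_1$ for the total variation norm.

Put $\Delta(x,r)=|\Phi(x)-\Phi(r)|$. On $\mathcal X$, this is comparable to $|x-r|$ when both arguments are finite. It is at least $\Phi(-M)$ when exactly one is finite.

**Lemma S2.** *There are $A\ge1$ and $\beta\in(0,1)$, depending only on $M$, with the following property. For $r\in\mathcal X$ and $\alpha\in(0,1/2)$, one can construct:*

- *statistics $g^z(y)$, polynomial in $z$, with values in one subspace of $\mathcal H_r$ of dimension $O(\log(1/\alpha))$;*
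- *for $z\in[0,\beta]$, symmetric matrix statistics $\Gamma^z(y)$ on that subspace.*

*For every $x\in\mathcal X$, write $\bar g^z=E_xg^z$, $\bar\Gamma^z=E_x\Gamma^z$ and $\Delta=\Delta(x,r)$. Then:*

*(a) $\|\bar g^1-Q_x\|_1\le\alpha$.*

*(b) $\|\bar g^z\|^2\le e^{A\Delta^2}$ for complex $|z|\le3$.*

*(c) For $z\in[0,\beta]$, $\bar\Gamma^z\succeq\bar g^z(\bar g^z)'$ and $\operatorname{tr}\bar\Gamma^z\le e^{A\Delta^2}$.*

*(d) For $z\in[0,\beta]$, the second-moment operators of $g^z$ and of $\operatorname{vec}\Gamma^z$ under $P_x$ have operator norm at most $e^{A\Delta^2}$.*

*Proof. Step 1: nearly unbiased estimators of $Q_x$.* For finite $r$, the density of $P_x$ relative to $P_r$ equals $\Phi(-x)/\Phi(-r)$ at zero and $e^{(x-r)y-(x^2-r^2)/2}$ at $y>0$. Also, the norms of $\mathcal H_{-\infty}$ and $\mathcal H_0$ are equivalent. Hence
$$e^{x^2/2}(Q_x-Q_{-\infty})=\sum_{k\ge0}a_kx^k$$
extends to an entire $\mathcal H_r$-valued function of norm at most $e^{C(1+|x|^2)}$. Cauchy's estimate at radius $\sqrt k$ gives $\|a_k\|\le C^{k+1}k^{-k/2}$.

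For $j\ge1$ and $k\le j$, let $\pi_{jk}$ be the polynomial of degree at most $j$ satisfying
$$\int_0^{\sqrt j}\pi_{jk}(y)\,y^l\,dy=1\{k=l\},\qquad l\le j.$$
It is the coefficient of $s^k$ in $j^{-1/2}\sum_{l\le j}(2l+1)L_l(s/\sqrt j)L_l(y/\sqrt j)$, where $L_l$ is the Legendre polynomial on $[0,1]$. There $|L_l|\le1$, and the coefficients of $L_l$ are at most $8^l$ in absolute value. So $|\pi_{jk}|\le C^jj^{-k/2}$ on $[0,\sqrt j]$.

Set $X_0=Q_{-\infty}$ and
$$X_j(y)=Q_{-\infty}+\frac{1\{0<y\le\sqrt j\}}{\varphi(y)}\sum_{k\le j}k!\,\pi_{jk}(y)\,a_k.$$
Since $k!\le(jk)^{k/2}$, both the sum (on $[0,\sqrt j]$) and $X_j(y)$ have norm at most $C^j$. For finite $x$,
$$E_xX_j=Q_{-\infty}+e^{-x^2/2}\int_0^{\sqrt j}e^{xy}\sum_{k\le j}k!\,\pi_{jk}(y)\,a_k\,dy.$$
Replacing $e^{xy}$ by its Taylor polynomial of degree $j$ turns the integral into $\sum_{k\le j}a_kx^k$. For complex $|x|\le M+1$, both the Taylor remainder and $\sum_{k>j}a_kx^k$ are bounded by $(C/\sqrt j)^j$.

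So the bias $e_j(x)=E_xX_j-Q_x$ has norm at most $(C/\sqrt j)^j$ on that disc. Also $e_j(-\infty)=0$. Cauchy's estimate for the derivative now gives, for all $x,r\in\mathcal X$,
$$\|e_j(x)-e_j(r)\|\le(C/\sqrt j)^j\Delta,\qquad\|Q_x-Q_r\|\le C\Delta.\tag{S1}$$

*Step 2: the vector statistic.* Let $\Pi$ project orthogonally off $Q_r$ if $r$ is finite, and let it be the identity otherwise. With $Y_j=X_j-X_{j-1}$ and $j_0=\lceil C\log(1/\alpha)\rceil$, define
$$g^z=Q_r+\zeta,\qquad\zeta=\Pi\sum_{j=1}^{j_0}z^j(Y_j-E_rY_j).$$
At $z=1$ the sum telescopes, and $\Pi$ fixes $Q_x-Q_r$. Together with $\|\cdot\|_1\le\sqrt2\|\cdot\|$, this proves (a).

By (S1), $v=E_x\zeta$ has norm at most $C\Delta$ for $|z|\le3$. If $r$ is finite, then $v\perp Q_r$. If $r=-\infty$, then $\Delta\le C\Delta^2$. Either way, (b) follows. Finally, $\|\zeta\|\le C\beta$ pointwise for $z\in[0,\beta]$, once $\beta$ is small.

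*Step 3: the matrix statistic.* There is a statistic $\psi$ with
$$|\psi|\le C,\qquad\Delta^2\le E_x\psi\le C\Delta^2\quad\text{for all }x\in\mathcal X.$$
For $r=-\infty$, take a multiple of $1\{y>0\}$. For finite $r$, take a multiple of (4), centered under $P_r$. This works because the derivative in $x$ of the expectation of (4) is $\{\varphi(x)/\varphi(r)\}(e^{x-r}-1)$.

We also have $\|d(P_x-P_r)/dP_0\|^2_{L^2(P_0)}\le C_0\Delta^2$ for a constant $C_0$. Since $v=\int\zeta\,d(P_x-P_r)$, the Cauchy–Schwarz inequality gives $vv'\preceq\Delta^2\Omega$, where $\Omega=C_0E_0\zeta\zeta'$ has trace at most $C\beta^2$. Define
$$\Gamma^z=Q_rQ_r'+Q_r\zeta'+\zeta Q_r'+\psi\,\Omega.$$
Then $\bar\Gamma^z-\bar g^z(\bar g^z)'=(E_x\psi)\Omega-vv'\succeq0$, and $\operatorname{tr}\bar\Gamma^z\le1+C\Delta^2$. This is (c).

For (d), each of the two statistics has the form $w+\xi$. Here $w$ is a fixed unit vector, $\|\xi\|\le1/2$ for small $\beta$, and $\|E_x\xi\|\le C\Delta$. If $r$ is finite, then $\xi\perp w$, so for $u\perp w$,
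$$E_x\langle sw+u,w+\xi\rangle^2\le s^2+2C\Delta|s|\|u\|+\|u\|^2/4\le(1+2C^2\Delta^2)s^2+\|u\|^2.$$
If $r=x=-\infty$, then $\xi=0$ almost surely. If $r=-\infty<x$, then $\Delta\ge c$ and the bound $9/4$ suffices. ∎

## S2 Constructing $F_q$ from a list of rough trajectories

For a set $S$ of periods, write $D_S(\theta,r)=\sum_{t\in S}\Delta(\theta_t,r_t)^2$. This is a squared Euclidean distance. We omit $S$ when it contains all pre-treatment periods.

**Proposition S1.** *Suppose we are given $r^1,\dots,r^J\in\mathcal X^T$ such that $\min_jD(\theta,r^j)\le R:=100H$ for all $\theta\in\Theta$. Then the conclusion of Theorem 2 holds with $JZ$ in place of $Z$.*

*Proof.* We divide the periods into $2B$ folds, for a constant $B$. The first $B$ folds form one half and the rest form the other. For a fold $S$, let $S^\circ$ be the half that does not contain it. We will replace the data on one fold at a time by $q$ copies.

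*Step 1: localization.* Label a record by the index $k$ that minimizes
$$\sum_{t\in S^\circ}\big(1\{y_t>0\}-\Phi(r_t^k)\big)^2.$$
Let $1_k$ indicate that the label is $k$, and put $\omega_k(\theta)=E_\theta1_k$.

Fix $\theta\in\Theta$ and $j$ with $D(\theta,r^j)\le R$. Let $\xi,\pi,a,b$ be the vectors on $S^\circ$ with entries $1\{y_t>0\}$, $\Phi(\theta_t)$, $\Phi(r_t^k)$, $\Phi(r_t^j)$. By Hoeffding's lemma,
$$\begin{aligned}\omega_k(\theta)&\le E_\theta\,e^{(\|\xi-b\|^2-\|\xi-a\|^2)/2}\le e^{(\|\pi-b\|^2-\|\pi-a\|^2)/2+\|a-b\|^2/8}\\&\le e^{3R/4-\|\pi-a\|^2/4}\le e^{R-\|a-b\|^2/8}.\end{aligned}$$
Hence
$$\omega_k(\theta)\,e^{AD_S(\theta,r^k)}\le e^{(2A+1)R}\exp\{2AD_S(r^j,r^k)-D_{S^\circ}(r^j,r^k)/8\}.$$

If the periods are assigned to folds independently and uniformly, the last exponential has expectation
$$\prod_t\Big\{\frac{e^{2A\Delta_t^2}}{2B}+\frac{e^{-\Delta_t^2/8}}2+\frac12-\frac1{2B}\Big\},\qquad\Delta_t=\Delta(r_t^j,r_t^k).$$
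Each factor is convex in $\Delta_t^2\in[0,1]$ and equals one at zero. Choose $B$ so that it is at most one at $\Delta_t=1$. The sum of these exponentials over $S,j,k$ then has expectation at most $2BJ^2$. The method of conditional expectations finds an assignment that meets this bound. With that assignment,
$$\omega_k(\theta)\,e^{AD_S(\theta,r^k)}\le W:=2BJ^2e^{(2A+1)R}\quad\text{for all }S,\ k\text{ and }\theta\in\Theta.\tag{S2}$$

In Steps 2–5, fix a fold $S$ and an accuracy $\alpha\in(0,1/2)$. "Polynomial" there means at most $(JZ/\alpha)^C$.

*Step 2: compression.* Fix $k$ and $z\in[0,\beta]$. Apply Lemma S2 in each period $t\in S$, with reference $r_t^k$ and accuracy $\alpha/T$. Number these periods $1,\dots,|S|$. Let $g$ be the tensor product of their vector statistics, and let subscripts $\le s$ and $>s$ denote partial products. Bars denote expectations given $\theta$.

Given a rank bound $\rho$, we build matrices $U_s$ with at most $\rho$ orthonormal columns. Start from $U_0=1$. Put $\tilde U_s=U_{s-1}\otimes I$ and
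$$\Psi_s=E\big[1_k\,\tilde U_s'\,\Gamma_{\le s}\,\tilde U_s\big].$$
The label is independent of the fold given $\theta$. Lemma S2(c) and (S2) therefore give
$$\Psi_s\succeq\int\omega_k\,(\tilde U_s'\bar g_{\le s})(\tilde U_s'\bar g_{\le s})'\,dG,\qquad\operatorname{tr}\Psi_s\le W.$$
The second-moment operator of a tensor product of independent vectors is the tensor product of their second-moment operators. So by Lemma S2(d) and (S2), each entry of the matrix averaged in $\Psi_s$ has second moment at most $W$.

By Chebyshev's inequality, $(\rho JZ/\alpha)^C$ fresh donors estimate $\Psi_s$ within $W/\rho$ in operator norm, with any prescribed inverse-polynomial failure probability. Let $O_s$ hold the top $\rho$ eigenvectors of the estimate, or all of them if there are fewer. Set $U_s=\tilde U_sO_s$. By Weyl's inequality,
$$\|(I-O_sO_s')\Psi_s(I-O_sO_s')\|_{\rm op}\le3W/\rho.$$
Only the $O_s$ are stored. Products such as $U_s'g_{\le s}$ and $U_s'\Gamma_{\le s}U_s$, and the densities of the columns of $U_s$, are evaluated recursively in $s$.

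Let $U=U_{|S|}$. Telescoping gives
$$(I-UU')\bar g=\sum_sx_s\otimes\bar g_{>s},\qquad x_s=\tilde U_s(I-O_sO_s')\tilde U_s'\,\bar g_{\le s}.$$
For any Hilbert-valued $v(\theta)$, Cauchy–Schwarz applied to each coordinate of $v$ gives
$$\Big\|\int\omega_k\,x_s\otimes v\,dG\Big\|^2\le\Big\|\int\omega_k\,x_sx_s'\,dG\Big\|_{\rm op}\int\omega_k\|v\|^2dG.$$
Since $\omega_k\|\bar g_{>s}\|^2\le W$, it follows that
$$\Big\|\int\omega_k\,(I-UU')\bar g\otimes v\,dG\Big\|\le TW\sqrt{3/\rho}\ \sup_\theta\|v(\theta)\|.\tag{S3}$$

*Step 3: extrapolation.* Let $z_l=l\beta/d$ for $0\le l\le d$, and let $\gamma_l$ be the Lagrange weights for extrapolating from these nodes to $z=1$. Then
$$\gamma:=\sum_l|\gamma_l|\le\sum_l\frac{(d/\beta)^d}{l!\,(d-l)!}\le(2e/\beta)^d.$$
On the circle $|z|=3$ we have $|1-z_l|/|z-z_l|\le1/2$. Hermite's remainder formula, Lemma S2(b) and (S2) give
$$\omega_k\Big\|\sum_l\gamma_l\,\bar g^{z_l}-\bar g^1\Big\|\le2^{-d}\,\omega_k\max_{|z|=3}\|\bar g^z\|\le2^{-d}W.\tag{S4}$$

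*Step 4: structural zeros.* The measure $\lambda^k=\bigotimes_{t\in S}\lambda_{r_t^k}$ can have exponentially large mass, so we restrict the output. Let $\mathcal N_k=\{t\in S:r_t^k=-\infty\}$. Given an integer $d_0$, draw
$$N_0=\lceil e^H\,\Phi(-M)^{-d_0}\log(Je^H/\alpha)\rceil$$
fresh donors. Call a subset of $\mathcal N_k$ *allowed* if it is contained in the positive periods of one of these donors that has at most $d_0$ positive periods in $\mathcal N_k$.

Let $\chi_k$ indicate the outputs whose nonzero periods within $\mathcal N_k$ form an allowed set. Each allowed set accounts for $\lambda^k$-mass at most one. With $V=N_02^{d_0}$, therefore,
$$\|\chi_k\nu\|_1\le\sqrt V\,\|\nu\|.\tag{S5}$$
The same bound holds after taking the product of $\lambda^k$ with a probability measure.

By A2, the types in $\Theta$ have at most $e^H$ patterns of structural zeros, each of probability at least $e^{-H}$. A union bound shows that, with probability at least $1-\alpha$, the set $\{t\in\mathcal N_k:\theta_t>-\infty\}$ is allowed for every $k$ and $\theta\in\Theta$ for which its size is at most $d_0$. In that case $\chi_k=1$ almost surely under $Q_{\theta,S}=\bigotimes_{t\in S}Q_{\theta_t}$. If its size exceeds $d_0$, then (S2) gives $\omega_k(\theta)\le We^{-cd_0}$.

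*Step 5: replacing one fold.* Run Step 2 for every $k$ and node $z_l$. For a record with label $k$, replace $y_S$ by the signed measure
$$\mathsf F_S^k(y_S,\cdot)=\chi_k\sum_l\gamma_l\,U_{kl}\,[U_{kl}'\,g_{kl}(y_S)]_\tau,\qquad[u]_\tau=u\,1\{\|u\|\le\tau\}.$$
Its total variation is at most $\sqrt V\gamma\tau$.

Let $\Xi_\theta$ be the law of the other folds, each present in one or $q$ copies. Labels are computed from first copies, so $1_k\Xi_\theta$ has mass $\omega_k(\theta)$. We claim that for all $|f|\le1$,
$$\Big\|\int f\Big\{\sum_k(1_k\Xi_\theta)\otimes E_\theta\mathsf F_S^k-\Xi_\theta\otimes Q_{\theta,S}\Big\}dG\Big\|_1\le6\alpha.\tag{S6}$$
We pass from the first term to the second by five changes.

1. Removing $[\cdot]_\tau$ costs at most $\sqrt VJ\gamma\rho W/\tau$, because $E[1_k\|U'g\|^2]\le\rho W$.

2. Removing $UU'$ costs at most $3\sqrt VJ\gamma TWe^{4H}\rho^{-1/6}$. To see this, first consider types with $\omega_k<\rho^{-1/3}$. For them, $\omega_k\|\bar g\|\le\sqrt W\rho^{-1/6}$. For the remaining types, apply (S3) and (S5) with $v=f\,1_k\Xi_\theta/\omega_k$. By Lemma S1, the density of $v$ has $L^2(\Xi)$ norm at most $e^{4H}\rho^{1/3}$.

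3. Replacing $\sum_l\gamma_l\bar g^{z_l}$ by $\bar g^1$ costs at most $\sqrt VJW2^{-d}$, by (S4).

4. Replacing $\bar g^1$ by $Q_{\theta,S}$ costs at most $(1+\alpha/T)^T-1\le2\alpha$, by Lemma S2(a).

5. Removing $\chi_k$ costs at most $JWe^{-cd_0}$, by Step 4.

Choose $d_0$, $d$, $\rho$ and $\tau$, in that order, to make costs 5, 3, 2 and 1 at most $\alpha$ each. Then $d_0$ and $d$ are $O(\log(JZ/\alpha))$, so $V,\gamma,\rho$ and $\tau$ are polynomial. This proves (S6), with failure probability at most $2\alpha$.

*Step 6: replacing all folds.* Apply Step 5 to the folds $i=1,\dots,2B$ in order, with accuracies $\alpha_i$. Let $\mu_i$ be the $f$-weighted mixture in which the first $i$ folds have $q$ exact copies and the others have one. By (S6), replacement $i$ maps $\mu_{i-1}$ to within $6\alpha_i$ of $\mu_i$. It multiplies total variation by at most $b_i=(JZ/\alpha_i)^C$. The final error is therefore at most
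$$\sum_i6\alpha_i\prod_{j>i}b_j.$$
Choose the accuracies backward, setting $\alpha_i=\eta/(12B\prod_{j>i}b_j)$. The error and the failure probability are then at most $\eta$. Because $B$ is a constant, every $1/\alpha_i$ is at most $(JZ/\eta)^C$.

The composed replacement has density
$$F_q(y,\tilde y)=\sum_{k,k'}1_k(y)\,1_{k'}(\tilde y)\prod_{S\subset\text{first half}}\mathsf F_S^k(y_S,\tilde y_S)\prod_{S\subset\text{second half}}\mathsf F_S^{k'}(y_S,\tilde y_S).$$
Here $k$ is read from the second half of $y$, and $k'$ from the first half of $\tilde y$. Expanding these $2B$ factors gives the form and bounds required in Theorem 2. ∎

**Averaging over donors.** Let $Y$ be a response that is independent of the record given $\theta$, with $E_\theta Y^2\le1$. Put $p_Y=\int(E_\theta Y)\,p_\theta^{\otimes q}\,dG$. Given (3) and the bounds on $u_l$ and $v_l$, a set of $N$ fresh donors satisfies
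$$E\Big\|\frac1N\sum_cY_cF_q(y_c,\cdot)-p_Y\Big\|_1\le\eta+N^{-1/2}\sum_l\|u_l\|_\infty\|v_l\|_1\le2\eta\tag{S7}$$
for polynomial $N$.

For $q=1$, apply this to $Y$ and to the constant one, and divide by $p(y)$ for an independent $y\sim p$. Markov's inequality gives
$$\Pr\bigg(\Big|\frac{\sum_cY_cF_1(y_c,y)}{\sum_cF_1(y_c,y)}-E(Y\mid y)\Big|>4\sqrt\eta\bigg)\le4\sqrt\eta.\tag{S8}$$

## S3 Proofs of the results in Section 2

**Proof of Theorem 2.** It remains to construct the list required by Proposition S1. We use induction on the number of periods, noting that A2 holds for every initial segment.

Let $\pi_s(y)=\Pr(y_s>0\mid y_1,\dots,y_{s-1})$ under $p$. Suppose that for all $s\le t$ we have predictors $\hat\pi_s$, with values in $[0,1]$, such that
$$E_p|\hat\pi_s-\pi_s|\le\eta_0:=(2Te^{4H})^{-2}.\tag{S9}$$
For $t=1$ a sample proportion suffices.

For a record $y$, let $r_s(y)\in\mathcal X$ minimize $|\Phi(r)-\hat\pi_s(y)|$. Over the first $t$ periods,
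$$D(\theta,r(y))\le8\sum_s\{\Phi(\theta_s)-\pi_s\}^2+8\sum_s(\hat\pi_s-\pi_s)^2.$$
Take expectations under $p_\theta$, for $\theta\in\Theta$. The first sum has expectation at most $5H/2$, by Pinsker's inequality, the chain rule for KL divergence and Lemma S1. The second has expectation at most $Te^{4H}\sqrt{\eta_0}=1/2$.

So the event $D(\theta,r(y))\le48H$ has probability at least $1/2$ under $p_\theta$. By Cauchy–Schwarz and Lemma S1, it has probability at least $e^{-8H}/4$ under $p$.

A maximal subset of $\Theta$ with pairwise distances greater than $2\sqrt H$ has at most $e^H$ points, by A2. Compute $r(y)$ for $J=\lceil4e^{8H}\log(4Z/\eta)\rceil$ fresh donors. With probability at least $1-\eta/(4T)$, each of those points has $D\le48H$ for some member of the list. Every $\theta\in\Theta$ lies within $2\sqrt H$ of one of the points, and $D(\theta,\theta')\le\|\theta-\theta'\|^2/(2\pi)$. Hence the list satisfies the hypothesis of Proposition S1 on the first $t$ periods.

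If $t<T$, apply that proposition with $q=1$, and then (S8) with $Y=1\{y_{t+1}>0\}$. Use accuracy $c(\eta_0\eta/T)^2$ and clip the ratio to $[0,1]$. By Markov's inequality, the result satisfies (S9) for $s=t+1$, except with probability $\eta/(4T)$.

Neither $J$ nor the required accuracy changes with $t$, so each stage has polynomial cost. At $t=T$, apply Proposition S1 with the desired $q$ and accuracy $\eta/2$. ∎

**Proof of Theorem 1.** *The oracle rule.* Let $\ell_\theta=p_\theta/p$ and
$$\kappa(y,y')=\int\ell_\theta(y)\ell_\theta(y')\,dG,\qquad\mathcal Th(y)=E_{y'\sim p}[\kappa(y,y')h(y')]=E[E_\theta h\mid y].$$
Since $\langle h,\mathcal Th\rangle=\int(E_\theta h)^2dG$, we have $0\preceq\mathcal T\preceq I$ on $L^2(p)$. With $h_1=E(y_\star\mid y)$,
$$R_n(h)=\int m^2dG-2\langle h,h_1\rangle+n^{-1}\langle h,\{I+(n-1)\mathcal T\}h\rangle.$$
The minimizer $h_n$ therefore satisfies
$$h_n=nh_1-(n-1)\mathcal Th_n,\qquad R_n(h)-R_n^*\le\|h-h_n\|^2_{L^2(p)}.\tag{S10}$$
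We have $0\le h_1\le M+1$ and $\|h_n\|_{L^2(p)}\le n(M+1)$. Lemma S1 gives $|E_\theta h_n|\le n(M+1)e^{4H}$. The same bound holds for $|\mathcal Th_n|$, and so $|h_n|\le\bar h$.

*Approximating it.* Let $y_b\sim p$ be independent of the donors, and take $N\ge1/\eta$ large enough for (S7). Call a random variable $X$ *small* if $\Pr(|X|>a)\le a$ for some $a=(nZ)^C\eta^c$. Sums of small variables are small. So is the product of a small variable and one whose first absolute moment is at most $(nZ)^C$.

By (S8) with $Y=y_\star/(M+1)$,
$$\sum_cw_{bc}^{\rm sep}y_{c\star}-h_1(y_b)\quad\text{is small.}\tag{S11}$$

Next let $y,y'$ be independent draws from $p$. Lemma S1 and Jensen's inequality give $E\kappa(y,y')^4\le e^{30H}$ and $E\kappa(y,y)^2\le e^{15H}$. Also $E\kappa(y,y')=1$. By (S7) and Markov's inequality, outside an event of probability $C\eta^{1/4}$:

- $\hat p_1/p$ is within $\sqrt\eta$ of one at both $y$ and $y'$;
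- $\hat p_2(y,y')/\{p(y)p(y')\}$ is within $\sqrt\eta$ of $\kappa(y,y')$;
- $\kappa(y,y')\le\eta^{-1/4}$.

When these hold, the ratio defining $\hat\kappa$ is within $C\eta^{1/4}$ of $\kappa$ before clipping. Clipping $\kappa$ at $\eta^{-1/16}$ changes it by at most $\eta^{1/8}E\kappa^4$ in mean square. Hence
$$E(\hat\kappa-\kappa)^2\le Z^C\eta^{1/8}.\tag{S12}$$
The matrix $\Sigma_0=[\kappa(y_c,y_{c'})/N]_{c,c'\in\mathcal C_2}$ is positive semidefinite, and projection onto a convex set is nonexpansive. So $E\|\Sigma-\Sigma_0\|^2\le Z^C\eta^{1/8}+e^{15H}/N$.

On $\mathcal C_2$, write $\|u\|_N^2=N^{-1}\sum_cu_c^2$, $\mathbf y=(y_{c\star})_c$ and $\mathbf t=(\mathcal Th_n(y_c))_c$. Define
$$\mathbf a=n\{I+(n-1)\Sigma\}^{-1}\mathbf y,\qquad\mathbf a^0=n\mathbf y-(n-1)\mathbf t.$$
By (S10), $E(a_c^0\mid y_c)=h_n(y_c)$. Also $E\{(a_c^0)^2\mid y_c\}\le(nZ)^C$. A variance calculation for independent sums, with the diagonal term treated separately, gives
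$$E\|\Sigma_0\mathbf a^0-\mathbf t\|_N^2+E\Big|\frac1N\sum_c\kappa(y_b,y_c)a_c^0-\mathcal Th_n(y_b)\Big|^2\le\frac{(nZ)^C}N.\tag{S13}$$
We have $\{I+(n-1)\Sigma\}(\mathbf a^0-\mathbf a)=(n-1)(\Sigma\mathbf a^0-\mathbf t)$ and $\Sigma\succeq0$. Therefore
$$\|\mathbf a-\mathbf a^0\|_N\le n\|\Sigma-\Sigma_0\|\,\|\mathbf a^0\|_N+n\|\Sigma_0\mathbf a^0-\mathbf t\|_N,$$
which is small. By Cauchy–Schwarz, (S12) and (S13), $\sigma_b'\mathbf a-\mathcal Th_n(y_b)$ is small too.

Solving (1) gives $n\sum_cw_{bc}^{\rm pool}y_{c\star}=(n-1)\sigma_b'\mathbf a$. With (S10) and (S11), this shows that $\hat h(y_b)-h_n(y_b)$ is small before clipping. Clipping cannot increase this error and bounds it by $2\bar h$. So $E\|\hat h-h_n\|^2_{L^2(p)}\le(nZ)^C\eta^c$. Take $\eta$ to be a sufficiently large constant power of $\varepsilon/(nZ)$ and apply (S10). ∎

**Proof of Lemma 1.** The error is $n^{-1}\sum_b\{y_{b\star}-h(y_b)\}$. Given the types, all $2n$ variables in this sum are independent. The conditional mean square is thus
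$$\Big[\frac1n\sum_b\{m(\theta_b)-E_{\theta_b}h\}\Big]^2+\frac1{n^2}\sum_b\{\mathrm{Var}_{\theta_b}h+\mathrm{Var}_{\theta_b}y_\star\}.$$
Apply Jensen's inequality to the first term, and then A3. Both steps are equalities in the stated case. Truncation is 1-Lipschitz, so $s^2\le1$. ∎

**Proof of Corollary 1.** Part (a) follows from $R_n^*\le v/n$, Theorem 1 and Lemma 1.

For (b), it suffices to show that the functions $\theta\mapsto E_\theta h$ are dense among the square-integrable functions of $(\theta_1,\dots,\theta_T)$. Then $R_n^*\to0$, and for finite support every such function is attained.

Suppose a nonzero $f$ is orthogonal to all of them, so that $\int fp_\theta\,dG=0$. Group the types by their set of finite coordinates. Choose such a set $S$ that is maximal among those on which $f\,dG$ is nonzero. On records that are positive exactly on $S$, only types with finite set $S$ contribute. Hence the integral of $f\prod_{t\in S}\varphi(y_t-\theta_t)$ over those types vanishes on the positive orthant. Uniqueness of Laplace transforms forces $f\,dG=0$ on those types, a contradiction. ∎

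**Proof of Lemma 2.** Suppose both laws depend on $x$. Choose bounded $f_i$ such that $E_xf_i(X_i)$ is nonconstant, centered so that $E\{f_i(X_i)\mid y=0\}=0$. Let $\psi_1,\psi_2,\psi_3$ be the conditional expectations of $f_1$, $f_2$ and $f_1f_2$ given $y$.

The identity $E_x\psi_3=E_x\psi_1\,E_x\psi_2$ extends to all real $x$ by analyticity. Letting $x\to-\infty$ gives $\psi_3(0)=0$. So the transforms $\mathcal L_i(x)=\int_0^\infty\psi_i(y)\varphi(y)e^{xy}dy$ satisfy
$$\mathcal L_3=e^{-x^2/2}\mathcal L_1\mathcal L_2.$$
A Laplace transform that decays faster than every exponential as $x\to-\infty$ vanishes identically. Thus $\mathcal L_3\equiv0$, and one of the entire functions $\mathcal L_1,\mathcal L_2$ is zero. This contradicts the choice of the $f_i$. ∎

**Proof of Theorem 3.** We adapt the embedding of Feldman et al. (2008). In both changed models there are $x_-,x_0,x_+$ whose observed laws satisfy
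$$P_{x_0}=\tfrac12(P_{x_-}+P_{x_+}),\qquad P_{x_-}\ne P_{x_+}.$$
In case (i), take $(-1,0,1)$. In case (ii), take $(-\infty,-\log2,0)$; for $x\le0$ the density at $y>0$ is $e^{x-y}/2$.

Given a uniform example $(\xi,f(\xi))$ of a $k$-junta, draw $y_t$ with latent mean $x_{\xi_t}$, and $y_\star$ with latent mean $x_{f(\xi)}$. The irrelevant periods then have law $P_{x_0}$, independently of everything else. The result is a donor from a model with $2^k$ equally likely types, so A2 holds with $H=k$.

For $n=1$, the excess risk equals $\|\hat h-h_1\|^2_{L^2(p)}$. Here $h_1$ is a fixed nonconstant affine function of
$$\sum_S\hat f(S)\prod_{t\in S}E(\xi_t\mid y_t),$$
where the $\hat f(S)$ are the Fourier coefficients of $f$. The factors are independent, with mean zero and a fixed positive variance. Every nonzero $\hat f(S)$ is at least $2^{-k}$ in absolute value.

So resampling coordinate $t$ changes $h_1$ by at least $c^k$ in $L^2$ if $t$ is relevant, and leaves it unchanged otherwise. Take $\varepsilon$ to be a small multiple of $c^{2k}$ and clip $\hat h$ to $[0,2]$. With probability at least $9/10$, Monte Carlo estimates of these changes for $\hat h$ identify the relevant coordinates. A further $O(k2^k)$ examples reveal the truth table.

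For the last claim, use the original model with $2^k$ equally likely types, indexed by bit strings. Encode each bit in $10k$ periods with mean $0$ or $-\infty$. Give each type an independent post-treatment mean, equally likely to be $0$ or $-\infty$. The oracle decodes the type with error probability at most $2^{-10}$, so $R_1^*\le2^{-10}\varphi(0)^2$. With at most $2^{k-1}$ donors, the treated unit's type is absent from the donors with probability at least $1/2$. Any method then has average risk at least $\varphi(0)^2/8$. ∎
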